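# Guaranteed Consensus in Iterative Judgment Aggregation on the Model Graph Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In the iterative judgment aggregation procedure of Slavkovik and Jamroga, all agents simultaneously step to a best adjacent judgment whenever this reduces their total distance to the others. An agenda *guarantees consensus* if, with random tie-breaking, every group of odd size almost surely comes to agree, wherever it starts. We show that recognising such agendas is PSPACE-complete for iteration on the model graph. This holds when the rational judgments are listed explicitly, and even when the graph has diameter three. Hence, unless NP = PSPACE, neither the guarantee nor its failure has efficiently checkable certificates. The upper bound rests on a cutoff theorem: if some odd group can fail on a graph with $r$ vertices, then so can an odd group of at most $(2r)^r$ agents. We also construct agendas of size polynomial in $q$ that guarantee consensus, but on which every run from a certain profile takes at least $2^q$ rounds.

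## 1 Introduction

Judgment aggregation studies how a group should decide a set of logically connected questions. Usually the opinions are collected once and an aggregation rule is applied to them. Slavkovik and Jamroga [15] proposed a decentralised alternative. The judgments are the vertices of a graph, and in each round every agent makes the one-edge concession that brings her closest to the rest of the group.

This procedure need not end in agreement. Two equal camps on adjacent judgments exchange places forever, so a guarantee is possible only for groups of odd size. Slavkovik and Jamroga study complete graphs, trees and cycles, and ask for further classes of agenda graphs on which consensus is reached. The natural goal of this programme is a structural description of all such graphs.

We show that for the model graph, which joins two rational judgments when no third lies between them, no efficiently checkable description exists unless NP = PSPACE. Deciding whether consensus is guaranteed is PSPACE-complete (Theorem 15). The hardness does not come from propositional reasoning. The input lists all rational judgments, so the graph, its distances and the winners of the distance-based rule can all be computed in polynomial time.

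Both bounds have to deal with groups of unbounded size. For the upper bound we prove that failure, if it occurs at all, occurs with at most exponentially many agents (Theorem 4). For the lower bound we build a graph on which certain profiles simulate a walk through the solutions of a formula. The main work is to show that *every* odd group that disagrees forever must carry out this simulation (Theorem 14). The same graphs show that guaranteed consensus can take exponentially long (Theorem 16).

Section 2 fixes the model. Section 3 studies permanent disagreement on arbitrary graphs. We construct our agendas in Section 4, analyse them in Section 5, and derive the complexity results in Section 6. Section 7 discusses related work and Section 8 concludes.

## 2 Preliminaries

**Judgments.** An agenda consists of a finite set $\mathcal A$ of issues and a constraint $\Gamma$. The models of $\Gamma$ form the set $\mathcal J\subseteq\{0,1\}^{\mathcal A}$ of *rational judgments*. An agenda is *explicit* if it is given as a list of the members of $\mathcal J$.

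**Graphs.** A judgment is *between* two others if it is distinct from both and agrees with them wherever they agree. The *model graph* [4, 15] has vertex set $\mathcal J$, and two judgments are adjacent if no rational judgment is between them.

In a finite connected graph $G=(V,E)$, we write $d$ for the path distance and $N[v]$ for $v$ together with its neighbours. A set is *convex* if it contains all shortest paths between its members. A *profile* $P\in V^n$ places agent $a$ at $P[a]$. Its *hull* $\mathrm{CH}(P)$ is the least convex set containing the occupied vertices. We write $c_P(U)$ for the number of agents in $U$.

**Iteration.** Let $D(a,u,P)=\sum_{a'\ne a}d(u,P[a'])$. In a round, each agent $a$ finds the neighbours $u$ of $P[a]$ in $\mathrm{CH}(P)$ with the least $D(a,u,P)$. If this value is below $D(a,P[a],P)$, those neighbours are her *options*. Otherwise her only option is $P[a]$. The agents choose options simultaneously and independently, with probabilities bounded away from zero.

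This is the rule described in the text of [15, Section 4]. The pseudocode there, read literally, also requires the new judgment to be optimal in the entire hull. We do not study that variant.

Define the *score* of a vertex by
$$s_P(u)=\sum_a\bigl(2-d(u,P[a])\bigr).$$
We drop the subscript $P$ from $s$ and $c$ when it is clear. For an agent at $v$ we have $D(a,u,P)=2n-s(u)-d(u,v)$. So a neighbour $u$ is an improvement exactly when $s(u)\ge s(v)$. Her set of options $M_P(v)$ therefore has the following property.

**(O)** Every option maximises $s$ on $N[v]\cap\mathrm{CH}(P)$, and every neighbour of $v$ in the hull that attains this maximum is an option.

**Definition 1.** Write $P\to Q$ if one round can turn $P$ into $Q$. A *trap* is a nonempty set of non-unanimous profiles that is closed and strongly connected under $\to$. It is *odd* if the number of agents is odd. A graph *guarantees consensus* if a unanimous profile is reached with probability 1 from every profile with an odd number of agents.

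For each $n$ there are finitely many profiles. Hence a graph guarantees consensus if and only if it has no odd trap.

**Example 1.** The model graph for ranking three alternatives is a cycle $0,1,\dots,5$. Place two agents at $0$, two at $2$ and one at $4$. The scores of the six vertices are $4,3,4,1,2,1$, so nobody moves and we have an odd trap. In particular, the guarantee stated at the end of [15, Section 5] for hulls of maximum degree two does not hold for all cycles. We do not use it.

**Two known results.** The *solution graph* of a formula has the satisfying assignments as vertices, two being adjacent if they differ in one variable.

* Gopalan, Kolaitis, Maneva and Papadimitriou [9, Section 3.3]: deciding whether the solution graph of a satisfiable 3-CNF formula is connected is PSPACE-hard.
* Frankl [7]: let $F_1,F'_1,\dots,F_m,F'_m$ be sets of size at most $f$, with $F_i\cap F'_i=\emptyset$ for all $i$ and $F_i\cap F'_j\neq\emptyset$ for all $i<j$. Then $m\le\binom{2f}{f}$.

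## 3 Traps of the Iteration Algorithm

In this section $G$ is any finite connected graph.

### 3.1 Reversing and redirecting moves

We first adapt the two-step energy argument for symmetric synchronous dynamics [8, 13].

**Lemma 1.** *All profiles of a trap have the same hull $K$. Within a trap, $P\to Q$ implies $Q\to P$.*

**Proof.** A round cannot enlarge the hull, so strong connectivity gives the first claim.

Let $W(P,Q)=\sum_{a\ne a'}d(P[a],Q[a'])$, which is symmetric in $P$ and $Q$. Suppose $P\to Q\to P'$. Since $P[a]\in N[Q[a]]\cap K$, we have $D(a,P'[a],Q)\le D(a,P[a],Q)$. Summing over $a$ gives $W(Q,P')\le W(P,Q)$. The two steps lie on a closed walk, so equality holds, and it holds for each agent.

Thus $P[a]$ minimises $D(a,\cdot,Q)$ on $N[Q[a]]\cap K$. Moves are strict improvements, so an agent who rests in one round rests in all later rounds. Following the closed walk, an agent who moves in $P\to Q$ must then also move in $Q\to P'$. In both cases $P[a]$ is an option for her in $Q$. ∎

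Fix a trap. A profile in it is *tight* if it occupies as few vertices as any profile of the trap. The agents at one vertex of a tight profile form a *block*. A *pair* $(P,Q)$ is a step $P\to Q$ from a tight profile in which each block stays together. Each block then has an *origin* in $P$ and a *destination* in $Q$.

In a pair, $Q$ is also tight, and $(Q,P)$ is a pair by Lemma 1. We may *redirect* any blocks to other options and obtain another pair. Different blocks have disjoint sets of options, since otherwise they could merge. Together with (O), this gives:

**(C)** If the destination $u$ of one block is adjacent to the origin of another block, whose destination is $u'$, then $s_P(u)<s_P(u')$.

Draw an arrow from each origin to its destination. The arrows form disjoint directed paths and cycles, including loops.

### 3.2 Excluding odd traps

The next lemma rules out odd traps under a Helly-type condition.

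**Lemma 2.** *Consider a trap with hull $K$. Let $Z\subseteq L\subseteq K$, where $Z$ is a clique and every subset of $L$ of diameter at most two in $G$ lies in $N[z]$ for some $z\in Z$. If some tight profile lies in $L$, then the number $n$ of agents is even.*

**Proof.** Every vertex of $Z$ is within distance two of every vertex of $L$. For $u\in K\setminus Z$, choose $\hat u\in Z$ with $N[u]\cap L\subseteq N[\hat u]$. Then $d(\hat u,x)\le\min\{d(u,x),2\}$ for $x\in L\setminus\{u\}$. For any profile in $L$ it follows that
$$s(\hat u)-c(\hat u)\ \ge\ s(u)-c(u)+c(\{x:d(u,x)\ge3\}).\tag{1}$$

Suppose an unoccupied $u\notin Z$ is an option of a block at $v$. Then $\hat u\in N[v]$, and (O) and (1) show that $\hat u$ is unoccupied and is also an option. Hence there are pairs with both profiles in $L$. Among them, choose $(P,Q)$ to minimise the number of occupied vertices outside $Z$, summed over the two profiles. By the same redirection, $P$ and $Q$ occupy the same vertices outside $Z$.

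*The arrows.* The score $s=s_P$ does not decrease along arrows. Both ends of a path of arrows lie in $Z$, so they are adjacent. By (C), each path is a single arrow and there is at most one path.

The score is constant on each cycle. By (C), cycles have length at most two, and vertices of different cycles are not adjacent. Call the vertices on cycles *peaks*. A peak $u$ maximises $s$ on $N[u]\cap K$. We claim that
$$s(z)-c(z)<s(u)\quad\text{for every peak }u\text{ and every }z\in Z\cap N[u].\tag{2}$$
This is clear if $z$ is occupied. If it fails for an unoccupied $z$, then $z$ is an option at $u$, so $u$ lies on a cycle of length two. Redirecting its block to $z$ gives another minimising pair, which has a path of two arrows. We have just excluded this.

*The peaks.* Two occupied vertices $u,v$ at distance at least three would lie outside $Z$, and so would be peaks. Then (1) and (2) would give both $c(v)<c(u)$ and $c(u)<c(v)$. Hence all occupied vertices lie in $N[z^*]$ for some $z^*\in Z$, and $s(z^*)-c(z^*)=n$. By (2), every peak $u$ satisfies
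$$n<s(u)=n+c(u)-c(\{x:d(u,x)=2\}).$$
Two nonadjacent peaks would therefore each hold more agents than the other. So there is at most one cycle. There is exactly one, since there are at least two blocks.

Suppose there is also a path $z_0\to z_1$. By (O), $s(z_1)\ge s(z^*)\ge n$. As $z_1$ is unoccupied, it has score exactly $n$ and is adjacent to every vertex occupied in $P$. The same argument for $(Q,P)$ shows that $z_0$ is adjacent to every vertex occupied in $Q$, and so to a peak. That peak scores more than $z_1$, contrary to (O).

Thus $P$ consists of two blocks that exchange places. Their scores are equal, so their sizes are equal. ∎

### 3.3 A bound on the number of agents

Fix positive integers $w_1,\dots,w_r$ with $r\ge2$. Read a tuple $x\in V^r$ as the profile in which a group of $w_b$ agents sits at $x_b$, for each $b$. A *block system* is a nonempty set $\mathcal T$ of tuples with a common hull $K$ such that, for each $x\in\mathcal T$:

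* the sets $M_x(x_b)$ are pairwise disjoint;
* every $y\in\prod_bM_x(x_b)$ belongs to $\mathcal T$ and satisfies $x\in\prod_bM_y(y_b)$.

A trap yields a block system: take everything reachable by pairs from one tight profile. The converse needs an argument, because the members of a group may break ties differently.

**Lemma 3.** *No unanimous profile is reachable from a member of a block system.*

**Proof.** We maintain the following invariant: for some $y\in\mathcal T$, each group $b$ lies inside $M_y(y_b)$. It holds initially, and it excludes unanimity.

Let $P$ satisfy the invariant. Form a random tuple $x$ by taking the position of a uniformly random member of each group, independently. Every value of $x$ lies in $\mathcal T$ and satisfies $y_b\in M_x(x_b)$. Moreover, $\mathrm{CH}(P)=K$ and $s_P=\mathbb E\,s_x$. It suffices to show that $M_P(v)\subseteq M_x(x_b)$ for every position $v$ of group $b$ and every value of $x$. Any value of $x$ then witnesses the invariant in the next round.

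If $M_y(y_b)=\{y_b\}$, then $v=x_b=y_b$. This vertex scores strictly more than its neighbours in $K$ under each $s_x$, and hence under $s_P$. The inclusion follows.

Otherwise all positions of group $b$ are adjacent to $y_b$. For $u\in N[v]\cap K$, put $g_x(u)=s_x(u)-s_x(y_b)$. Let $x^v$ be $x$ with $x_b$ replaced by $v$, which is another value of the random tuple. Then
$$g_x(u)=g_{x^v}(u)+w_b\bigl(d(u,v)-d(u,x_b)\bigr).\tag{3}$$
By (O), $g_{x^v}(u)\le0$, so (3) gives $g_x(u)\le0$ when $u\ne x_b$. When $u=x_b$, the same inequality follows directly from (O).

Hence $y_b$ is an option at $v$ in $P$, and every option $u$ is a neighbour of $v$ with $g_x(u)=0$ for all values of $x$. Now (3) gives $d(u,x_b)=1$, so $u\in M_x(x_b)$. ∎

**Theorem 4.** *If $G=(V,E)$ has an odd trap, then it has one with at most $(2|V|)^{|V|}$ agents.*

**Proof.** Take a block system with $r\le|V|$ groups and a weight vector $w$ of odd sum. Its defining conditions depend on $w$ only through the signs of the linear forms $s_x(u)-s_x(u')$ with $d(u,u')\le2$. Their coefficients are integers in $[-2,2]$.

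Consider the cone of nonnegative real vectors on which each form is nonnegative, zero or nonpositive, according to its sign at $w$. By Cramer's rule, its extreme rays are generated by integer vectors with entries at most $2^{r-1}(r-1)!$. By Carathéodory's theorem, $w$ is a combination of at most $r$ such vectors with positive coefficients.

Subtract an even integer from each coefficient to bring it into $(0,2]$. The resulting vector $w'$ is integral and congruent to $w$ modulo 2. All coefficients remain positive, so $w'$ is positive and gives every form the same sign as $w$. Its sum is at most $2r^2\cdot2^{r-1}(r-1)!\le(2r)^r$. By Lemma 3, there is a trap with this many agents. ∎

## 4 Agenda Graphs for Formulas

Let $\Phi$ be a 3-CNF formula with a distinguished variable $p$. We assume that it has at least one clause, and no empty or tautological clause. A component of its solution graph is *locked* if $p$ is false throughout it. We build a graph $G_\Phi$ that has an odd trap exactly when $\Phi$ has a locked component.

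Let $\ell$ be the number of variables plus the number of clauses. Repeating a clause if necessary, assume that $\ell$ is odd. Put $\kappa=10^6$ and take $4\kappa\ell+1$ disjoint copies of $\Phi$.

**Sites.** Each variable and each clause of each copy has a *site* $S_i=X_i\cup Y_i$.

* For a variable, $X_i$ consists of its two truth values and $Y_i$ is a single vertex.
* For a clause, $X_i$ is a single vertex and $Y_i$ consists of its literals.

The number of sites is $k=(4\kappa\ell+1)\ell$, which is odd. The sets $X=\bigcup X_i$ and $Y=\bigcup Y_i$ are the *sides*, and their union is the *core*. Two core vertices in different sites *clash* if they are on the same side, or if one is a literal and the other is the truth value that falsifies it in the same copy.

Let $B_j=S_j$, except that in the sites of $p$ the value *true* is left out of $B_j$.

**Hubs.** A *hub* is a pair $(A,j)$, where $j$ is a site and $A$ is a possibly empty set of core vertices outside $S_j$, no two of which clash. Such a set meets at most two sites and has at most five elements. So the set $H$ of hubs has size $O(k^3)$.

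A core vertex *touches* its own site. A hub $(A,j)$ *touches* $j$ and the sites that $A$ meets. Every vertex touches at most three sites.

**Edges.** The vertex set $V$ of $G_\Phi$ consists of the core and the hubs. The edges are as follows.

* Each site is a clique.
* The hub $(A,j)$ is adjacent to the members of $A$.
* Distinct hubs $(A,j)$ and $(A',j')$ are adjacent if $A\cap B_{j'}=A'\cap B_j=\emptyset$.

**Lemma 5.** *Core vertices in different sites are at distance 3 if they clash, and at distance 2 otherwise. Any two hubs are within distance 2. The distance from a hub $(A,j)$ to a core vertex $u$ is 1 if $u\in A$, is 3 if $u\in B_j$, and is 2 otherwise.*

**Proof.** In each case let $o$ be a site touched by neither vertex.

A common neighbour of core vertices $u,v$ in different sites must be a hub, and one exists exactly when they do not clash. The path $u,(\{u\},o),(\{v\},o),v$ always exists. Two hubs have the common neighbour $(\emptyset,o)$.

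If $u\notin A\cup B_j$, then $(\{u\},o)$ is a common neighbour of $u$ and $(A,j)$. If $u\in B_j$, no neighbour of $u$ is adjacent to $(A,j)$, but $u$ is adjacent to some hub. ∎

**Lemma 6.** *Every nonempty convex set $K\neq V$ has a vertex adjacent to all its other vertices.*

**Proof.** If $K$ contains no hub, it lies in one site and is a clique. So suppose that a hub $h\in K$ is not adjacent to all other vertices of $K$. Then some $v\in K$ is at distance two from $h$. We show that $K=V$.

First, $K$ contains two nonadjacent hubs. This is clear if $v$ is a hub. Otherwise take distinct sites $l,o$ that are untouched by $h$ and lie outside the copy of $v$. Take $y\in B_l$ on the side opposite to $v$. The hubs $(\{v,y\},o)$ and $(\{v\},l)$ are nonadjacent common neighbours of $h$ and $v$.

By convexity, $K$ contains every hub that touches none of the sites touched by these two hubs. Given any hub $g$, choose two further sites $i,j$ that are also untouched by $g$. Then $(S_i,j)$ and $(S_j,i)$ are nonadjacent members of $K$, and $g$ is their common neighbour. Thus $H\subseteq K$.

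Finally, each core vertex $v$ is a common neighbour of two nonadjacent hubs of the form $(\{v,y\},o)$ and $(\{v\},l)$. ∎

It remains to supply issues for this graph.

**Lemma 7.** *An explicit agenda with model graph $G_\Phi$ can be computed from $\Phi$ in polynomial time.*

**Proof.** Order $V$ by breadth-first search. The parent $\pi(v)$ of a non-root vertex is its earliest neighbour, and $v\le u$ implies $\pi(v)\le\pi(u)$. Let $T_v$ consist of $v$ and its descendants. The issues are the sets $T_v$, and the sets $T_u\cup T_v$ for all non-tree edges $uv$. Each vertex gives one rational judgment, which accepts the issues containing that vertex.

The issues $T_v$ distinguish all vertices. They also force any judgment between $u$ and $v$ to be an inner vertex of the tree path from $u$ to $v$. For a tree edge there is no such vertex. For a non-tree edge, neither end is an ancestor of the other, so the issue $T_u\cup T_v$ excludes all inner vertices. Thus every edge of $G_\Phi$ is an edge of the model graph.

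Now let $v<u$ be nonadjacent. We show that $\pi(u)$ is between them. An issue on which $u$ and $\pi(u)$ differ is $T_u$, or $T_u\cup T_x$ for a non-tree edge $ux$, and $\pi(u)$ rejects it. We have $v\notin T_u$. If $v\in T_x$, then $v\neq x$ gives $x\le\pi(v)\le\pi(u)\le x$, which would make $ux$ a tree edge. So $v$ rejects the issue too. ∎

## 5 Reaching Consensus on $G_\Phi$

### 5.1 Iteration from standard profiles

Call a profile *standard* if it has $k$ agents, one in each $B_j$, and one of the following holds:

* all agents are in $X$, and in each copy they spell a solution of $\Phi$;
* all agents are in $Y$, and in each copy they select a consistent set of literals.

**Lemma 8.** *Let $P$ be a standard profile in $X$, and let $P\to Q\to P'$. Then $Q$ is standard, and $P'$ has one agent in each $X_i$. In each copy, the assignments spelled by $P$ and $P'$ lie in a common subcube of solutions. The profile $P'$ is standard unless it makes $p$ true in some copy.*

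**Proof.** A standard profile has two agents at distance three, so its hull is $V$ by Lemma 6. For an agent in site $i$, Lemma 5 gives the following scores.

* Vertices on her side of $S_i$ score at most $2-(k-1)<0$.
* Adjacent hubs score $1-1=0$.
* A vertex on the other side of $S_i$ scores 1 minus the number of occupied vertices that clash with it.

Some vertex of the last kind clashes with no occupied vertex. Her options are therefore exactly the vertices with this property.

So $Q$ selects a true literal from each clause, and $P'$ spells assignments that make the selected literals true. In each copy, the assignments that do so form a subcube of solutions. ∎

### 5.2 Iteration in an arbitrary odd trap

Throughout this subsection, fix an odd trap of $G_\Phi$. Its blocks may have any sizes and may occupy hubs.

**Lemma 9.** *The hull of the trap is $V$. In every tight profile, every site is touched by an occupied vertex.*

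**Proof.** If the hull $K$ is not $V$, apply Lemma 2 with $L=K$ and with $Z$ consisting of the vertex from Lemma 6. This contradicts oddness.

Suppose a tight profile leaves site $o$ untouched. Let $L$ consist of the core vertices outside $S_o$ and the hubs $(A,j)$ with $A\cap S_o=\emptyset$. The profile lies in $L$. Let $Z$ be the clique of all hubs of the form $(A,o)$.

Take a subset of $L$ of diameter at most two, and let $U$ be its core part. By Lemma 5, $U$ has no clash, and $U\cap B_j=\emptyset$ for each hub $(A,j)$ in the subset. So the subset lies in $N[(U,o)]$, and Lemma 2 again contradicts oddness. ∎

The next three lemmas show that few blocks use hubs.

**Lemma 10.** *In any pair, at most $3\binom{18}{9}$ blocks have hubs as both origin and destination.*

**Proof.** The arrows form paths and cycles. We can therefore keep at least a third of these blocks so that no kept destination is the origin of another kept block. List the kept arrows $v_i\to u_i$ in order of nonincreasing $s(u_i)$. For $i<j$, the hubs $u_i$ and $v_j$ are distinct, and they are nonadjacent by (C).

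For $h=(A,j)$, put
$$F(h)=(A\times\{0\})\cup(B_j\times\{1\}),\qquad F'(h)=(A\times\{1\})\cup(B_j\times\{0\}).$$
These sets have at most nine elements, and $F(h)\cap F'(h')=\emptyset$ exactly when $h'\in N[h]$. Frankl's theorem applies to the sets $F(u_i)$ and $F'(v_i)$. ∎

Let $t_P(l)$ be the number of agents whose position in $P$ touches site $l$. It is positive for tight $P$, by Lemma 9. For a side $\Sigma$, write $\Sigma_l=\Sigma\cap S_l$.

**Lemma 11.** *For every pair $(P,Q)$ there is a side $\Sigma$ such that all but at most 56 of the sites $l$ occupied in $Q$ satisfy*
$$c_P(\Sigma_l)>\tfrac23t_P(l)\qquad\text{and}\qquad c_Q(\Sigma_l)=0.$$

**Proof.** Write $t=t_P$. Let $I$ be the set of sites occupied in $Q$. We may assume $|I|\ge4$. Let $I_0$ consist of four members of $I$ with the smallest values of $t$, and let $\beta>0$ be the largest of these four values.

Suppose a block goes from $v$ to a vertex $u\in S_i$ on side $\Lambda$. Choose $j\in I_0$ untouched by $v$. Since $v$ touches $i$, we have $j\ne i$. The hub $h=(S_i,j)$ lies in $N[v]$, so $s(h)\le s(u)$.

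Compare the distances from $h$ and from $u$. An agent touching $i$ or $j$ is at most one step farther from $h$, because $h$ is adjacent to $u$. By Lemma 5, any other agent is no farther from $h$, and is strictly closer if she is in $H\cup\Lambda$. Hence
$$c(H\cup\Lambda)\le2t(i)+2t(j)\le2t(i)+2\beta.\tag{4}$$

Apply (4) to a destination in a site of $I_0$, and let $\Sigma$ be the side opposite to that destination. Then at most $4\beta$ agents of $P$ are outside $\Sigma$. Each touches at most three sites, so
$$\sum_l\bigl(t(l)-c(\Sigma_l)\bigr)\le12\beta.\tag{5}$$
Every $l\in I\setminus I_0$ has $t(l)\ge\beta$. By (5), at most 36 of these sites have $c(\Sigma_l)\le\frac23t(l)$.

Finally, suppose $i\in I\setminus I_0$ and $c_Q(\Sigma_i)>0$. Then (4) gives $c(\Sigma)\le4t(i)$, and (5) gives $\sum_lt(l)\le16t(i)$. This holds for at most 16 sites. In total we exclude at most $4+36+16$ sites. ∎

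**Definition 2.** A site is *quiet* for a pair $(P,Q)$ if no hub occupied in $P$ or $Q$ touches it, it contains exactly one block in $P$, and that block moves to the other side of the site.

A quiet site also contains exactly one block in $Q$, so it is quiet for $(Q,P)$.

**Lemma 12.** *In every pair, all but at most $\kappa\ell$ sites are quiet.*

**Proof.** Apply Lemma 11 to $(P,Q)$ and to $(Q,P)$, obtaining sides $\Sigma$ and $\Sigma'$. Call the at most 112 excluded sites *exceptional*, and call a copy *good* if it has no exceptional site.

Let $l$ be a non-exceptional site that is occupied in $P$ or $Q$. Then it is occupied in both, and
$$c_P(\Sigma_l)>\tfrac23t_P(l),\qquad c_Q(\Sigma'_l)>\tfrac23t_Q(l),\qquad c_Q(\Sigma_l)=c_P(\Sigma'_l)=0.$$
In particular $\Sigma\ne\Sigma'$.

Suppose, by symmetry, that $t_P(l)\ge t_Q(l)$. An agent who leaves $\Sigma_l$ for a hub still touches $l$, so fewer than $t_Q(l)/3$ agents do this. Hence the number $\omega$ of agents going from $\Sigma_l$ to $\Sigma'_l$ satisfies
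$$\omega>\tfrac13\max\{t_P(l),t_Q(l)\}.\tag{6}$$
Since $S_l$ is a clique, (C) shows that these agents form a single block, say with arrow $x\to y$.

*If $l$ is in a good copy, no block goes from $S_l$ to a hub.* Suppose a block goes from $v\in\Sigma_l$ to $h=(A,j)$. Since $y$ is adjacent to $v$, (C) gives $s(y)<s(h)$. Applying (C) again shows that $x\notin A$.

Let $A'$ consist of $x$ and the members of $A$ that are occupied in $P$. A member of $A'$ outside $S_l$ does not clash with $v$, so it lies on side $\Sigma'$. Being occupied in $P$, it lies in an exceptional site, and hence in another copy. It therefore does not clash with $x$. So $h'=(A',j)$ is a hub, and it is adjacent to both $v$ and $h$.

Now compare $h'$ with $h$.

* The $\omega$ agents at $x$ are one step closer to $h'$.
* All other agents in the core are equally far from the two hubs.
* Agents on hubs that do not touch $l$ are no farther from $h'$.
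* Fewer than $t_P(l)/3$ agents are on hubs that touch $l$, and each is at most one step farther from $h'$.

By (6), $s(h')>s(h)$, contrary to (O).

The same argument for $(Q,P)$ shows that no block goes from a hub into a good copy. Thus every block that moves between the core and a hub occupies, in $P$ or $Q$, a core vertex of one of at most 112 copies. There are at most $2\cdot4\cdot112\,\ell=896\,\ell$ such blocks.

By Lemma 10, the number of sites that are touched by an occupied hub or lie outside the good copies is at most
$$6\Bigl(3\tbinom{18}{9}+896\,\ell\Bigr)+112\,\ell\le\kappa\ell.$$
Every other site is occupied by Lemma 9, and is quiet by the above. ∎

We can now turn this approximate description into exact conditions.

**Lemma 13.** *(a) Every tight profile occupies every set $B_j$. (b) In any pair, the destination of the block in one quiet site does not clash with the origin of the block in another quiet site.*

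**Proof.** Let site $i$ be quiet, with destination $y$, and let $j\ne i$. Let $\gamma$ be the number of agents whose positions clash with $y$. Every occupied hub is at distance two from $y$ and within distance two of the hub $h=(S_i,j)$. By Lemma 5,
$$s(h)-s(y)\ge\gamma-c(B_j).$$
So the block can be redirected to $h$ whenever $\gamma\ge c(B_j)$.

(a) Suppose $c(B_j)=0$. Take any pair starting at this profile, and redirect to hubs the blocks of all quiet sites other than $j$. The new pair has at least $k-\kappa\ell-1>\kappa\ell$ sites that are not quiet. This contradicts Lemma 12.

(b) If $y$ clashes with the origin of the block in a quiet site $j$, then $\gamma\ge c(B_j)$. Redirecting the block of site $i$ gives a tight profile in which $S_i$ is empty. This contradicts (a). ∎

**Theorem 14.** *$G_\Phi$ guarantees consensus if and only if $\Phi$ has no locked component. If $\Phi$ has one, then consensus is unreachable from some profile of $k$ agents.*

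**Proof.** Suppose there is a locked component. Let each copy spell one of its members, with one agent per site. By Lemma 8, every later profile is standard, so consensus is unreachable. Recall that $k$ is odd.

Conversely, take a pair $(P,Q)$ in an odd trap. By Lemma 12, some copy consists of quiet sites. By Lemma 13(b), its blocks are all on the same side in $P$. Exchanging $P$ and $Q$ if necessary, assume that this side is $X$. The copy then spells an assignment $\alpha$. By Lemma 13(b) again, the literals selected in $Q$ are true under $\alpha$, so $\alpha$ is a solution.

Let $\alpha'$ be an adjacent solution. No clause is tautological, so each clause has a literal that is true under both $\alpha$ and $\alpha'$. By Lemma 5 and quietness, all literals of a clause that are true under $\alpha$ have the same score in $P$. We may therefore redirect the clause blocks of our copy to literals true under both assignments. Call the new pair $(P,Q')$.

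In $Q'$, neither value of the flipped variable clashes with a selected literal, so the two values have equal scores. Redirect the block of that variable in the pair $(Q',P)$, and reverse the result. We obtain a pair $(P',Q')$ in which the copy is still quiet and spells $\alpha'$.

By induction, every solution in the component of $\alpha$ is spelled by this copy in some tight profile, with one block per site. By Lemma 13(a), $p$ is false in all these solutions. So the component is locked. ∎

## 6 Complexity of Consensus

### 6.1 Recognising the guarantee

**Theorem 15.** *Deciding whether the model graph of an explicit agenda guarantees consensus is PSPACE-complete. It remains so for model graphs of diameter three.*

**Proof.** For membership, compute the model graph and represent each profile by the number of agents at each vertex. By Theorem 4, it suffices to examine profiles whose representation has polynomial length. A round can be guessed by specifying how many agents take each option. By Savitch's theorem, we can test in polynomial space whether a unanimous profile is reachable. We run this test on all the relevant odd profiles in turn.

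For hardness, let $\Psi(\xi)$ be a satisfiable 3-CNF formula without tautological clauses, and put
$$\Phi=\Psi(\xi)\wedge\Psi(\xi')\wedge\bigwedge_i\bigl((\neg p\vee\neg\xi_i\vee\xi'_i)\wedge(\neg p\vee\xi_i\vee\neg\xi'_i)\bigr).$$
The solutions with $p$ false form the Cartesian square of the solution graph of $\Psi$. The solutions with $p$ true are pendant vertices attached to its diagonal. Hence $\Phi$ has no locked component exactly when the solution graph of $\Psi$ is connected. The claim follows from [9], Lemmas 5 and 7, and Theorem 14. ∎

Unless NP = PSPACE, the problem is thus in neither NP nor coNP. Under that assumption, every sufficient condition with polynomial-size, efficiently checkable witnesses misses some agendas that guarantee consensus. Nor can the guarantee be characterised by a polynomial-time recognisable family of forbidden induced, isometric or convex subgraphs, even an infinite one.

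### 6.2 The number of rounds

**Theorem 16.** *For each $q\ge1$ there is an explicit agenda of size polynomial in $q$ whose model graph has diameter three and guarantees consensus, together with an odd profile of $O(q^4)$ agents from which every run needs at least $2^q$ rounds to reach consensus.*

**Proof.** We use the long paths of [9, Section 3.3]. Suppose the solution graph of a formula in variables $\xi$ is a path of length $\lambda$ with an end $\tau$. Add variables $\eta_1,\eta_2$, the clause $\eta_1\vee\neg\eta_2$, and the clauses $\neg\eta_1\vee\eta_2\vee(\xi_i=\tau_i)$ for all $i$. The new solution graph is a path of length $2\lambda+2$. Starting from the empty formula, $q$ such steps give a path of length at least $2^q$, using $O(q^2)$ clauses.

Obtain $\Phi$ by adding two-literal clauses that allow $p$ to be true only at one end of this path. This extends the path by one vertex, the only solution with $p$ true. By Theorem 14, $G_\Phi$ guarantees consensus. Here $k=O(q^4)$ and $|V|=O(q^{12})$, and Lemma 7 supplies the agenda.

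Start from the standard profile that spells the other end of the path in every copy. A subcube of solutions is now a vertex or an edge. By Lemma 8, each copy advances by at most one edge every two rounds, and the profile stays standard until $p$ becomes true in some copy. ∎

### 6.3 Comparison with the Hamming graph

The Hamming variant of [15] measures distances and hulls in the whole cube $\{0,1\}^{\mathcal A}$, and permits only moves to rational judgments. There the question has an elementary answer, which can be checked in polynomial time for explicit agendas.

**Proposition 17.** *The Hamming variant guarantees consensus if and only if $\mathcal J$ is closed under issue-wise majority of three judgments, and any two of its members are joined by a shortest path of the cube that stays in $\mathcal J$. In that case every odd group agrees within $|\mathcal A|$ rounds.*

**Proof.** In an odd group, changing one issue is an improvement exactly when it adopts the majority value. So the majority judgment never changes, and it is the only possible consensus. Profiles of the forms $(J,J',J'')$ and $(J,J',J')$ show that the two conditions are necessary.

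Conversely, the first condition makes $\mathcal J$ definable by a 2-CNF formula [14]. Any two majorities share an agent, so the majority judgment of an odd group satisfies every clause and is rational. By the second condition, each agent who does not hold it moves one step closer in every round. ∎

## 7 Related Work

The closest work is that of Slavkovik and Jamroga [15], from which we take the procedure and the question. Their lower bound is the coNP-hardness of computing one round on the model graph when the constraint is given as a formula. De Haan and Slavkovik [3] and Endriss *et al.* [5] later studied the complexity of computing the outcomes of one-shot rules. Our bounds hold where a single round and the distance-based rule both take polynomial time.

Hassanzadeh *et al.* [10] study iterated adjacent swaps in rankings and prove convergence when the majority relation is acyclic. Proposition 17 uses the same principle. Ben Zvi, Leizerovich and Talmon [1] give convergence results and time bounds for agents who move towards the current winner of a voting rule in a metric space. Those agents share a target, while the agents here optimise separately and locally.

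Chistikov *et al.* [2] prove that guaranteed convergence of majority opinion diffusion is PSPACE-complete, and they likewise conclude that no efficient characterisation should be expected. Their input fixes the agents and encodes a computation in a directed influence network. Esparza *et al.* [6] study the verification of population protocols for all population sizes, with the transition rules as input. In our problem the rule is fixed, all agents influence one another equally, and only the space of judgments varies.

Besides the cited results of [7, 9] and the energy argument of [8, 13], our proofs borrow one further idea. A hub is specified by its distances to the core, in the manner of the injective hull of a metric space [11] and of Katětov's extensions [12].

## 8 Conclusions

On the model graph, the agendas on which every odd group almost surely agrees form a decidable class, and recognising them is PSPACE-complete even from a list of the rational judgments. Further tractable sufficient conditions can be found, but they cannot cover the whole class unless P = PSPACE. A guarantee of consensus also gives no polynomial bound on the number of rounds.

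Two questions remain open. Our hard instances fail with polynomially many agents, so we do not know whether the exponential bound of Theorem 4 is needed. We also do not know the complexity of the problem for model graphs of diameter two.
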